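\documentclass[reqno,12pt]{amsart}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{openquestion}[theorem]{Open Question}
\newtheorem*{mainquestion}{Main Question}

\newcommand{\struct}[1]{\mathfrak{#1}}
\newcommand{\CSP}{\mathrm{CSP}}
\newcommand{\PCSP}{\mathrm{PCSP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\FPC}{\mathrm{FPC}}
\newcommand{\Aut}{\mathrm{Aut}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Spl}{\mathrm{Sp}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title[Promises Are Necessary]{Promises Are Necessary: Temporal and Phylogeny CSPs under Fixed-Point Turing Reductions}
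\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pinsker, Rydval, Sch\"obi, Spiess, and Winkler approximate the Constraint Satisfaction Problems (CSPs) in the scope of the Bodirsky-Pinsker conjecture by finite-domain Promise CSPs (PCSPs). We ask whether such a CSP is in fact equivalent to a finite-domain problem, and whether a promise is needed for this. Equivalence here refers to Turing reductions definable in fixed-point logic.

We answer the question for temporal and phylogeny CSPs. Each of them is equivalent to a finite-domain PCSP that it pp-constructs. Together they form exactly three degrees, and the middle degree contains no finite-domain CSP, even if the reductions are allowed to count. On the way, we classify the phylogeny CSPs expressible in fixed-point logic, with or without counting.

Every finite-domain CSP below the middle degree is solvable in Datalog. In contrast, the degrees of the finite-domain PCSPs below it contain a copy of every finite partial order and an infinite descending chain. No result depends on a complexity-theoretic assumption.
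\end{abstract}

\maketitle

\section{Introduction}

\subsection{Finite-domain CSPs and fixed-point logic}

Let $\struct A$ be a structure with a finite relational signature. The \emph{Constraint Satisfaction Problem} $\CSP(\struct A)$ is to decide whether a given finite structure maps homomorphically to the \emph{template} $\struct A$. Templates are usually compared by \emph{pp-constructions}~\cite{BOP}, which give gadget reductions between their CSPs. By the theorem of Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk}, the CSP of a finite template is in P unless the template pp-constructs the triangle $\struct K_3$.

Pp-constructions also determine which finite-domain CSPs are expressible in Datalog, in Fixed-Point logic (FP), or in Fixed-Point logic with Counting (FPC). The obstructions are the templates for linear equations,
\[
\struct Z_m\coloneqq\big(\ZZ_m;\ \{(x,y,z)\mid x+y=z\},\ \{1\}\big).
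\]

\begin{theorem}[\cite{ABD,BartoKozik}; see {\cite[Thm.~1.1]{BR}}]\label{thm:finite}
Let $\struct C$ be a finite structure. Either $\CSP(\struct C)$ is solvable in Datalog, or $\struct C$ pp-constructs $\struct Z_p$ for some prime $p$ and $\CSP(\struct C)$ is not expressible in FPC.
\end{theorem}

\subsection{Infinite templates}

The Bodirsky-Pinsker conjecture~\cite{BPP} predicts that the theorem of Bulatov and Zhuk holds for all reducts of finitely bounded homogeneous structures. Two of its main test cases are the \emph{temporal} structures, which are the first-order reducts of $(\QQ;<)$, and the \emph{phylogeny} structures, which are the first-order reducts of the homogeneous binary branching $C$-relation $(\LL;|\,)$. The conjecture holds for both classes~\cite{BK,BJP}, but Theorem~\ref{thm:finite} fails for both. Consider the relations
\begin{align*}
X&\coloneqq\{(x,y,z)\in\QQ^3\mid \text{the minimum of }x,y,z\text{ is attained exactly twice}\},\\
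Y&\coloneqq\{(x,y,z,w)\in\LL^4\mid xy|zw\ \vee\ xz|yw\ \vee\ xw|yz\}.
\end{align*}
The CSPs of $(\QQ;X)$ and $(\LL;Y)$ are tractable and not expressible in FPC, yet neither template pp-constructs any $\struct Z_p$. The result for $X$ is due to Bodirsky and Rydval~\cite{BR}, and the one for $Y$ to Pinsker, Rydval, Sch\"obi, Spiess, and Winkler~\cite{PRSSW}.

\subsection{Promise CSPs}

Given structures $\struct S\to\struct T$, the problem $\PCSP(\struct S,\struct T)$ is to distinguish instances that map to $\struct S$ from instances that do not map to $\struct T$. A structure $\struct A$ with $\struct S\to\struct A\to\struct T$ is called a \emph{cheese} for it.

For every $\struct A$ in the scope of the conjecture and every $n$, the authors of~\cite{PRSSW} pp-construct from $\struct A$ a finite-domain PCSP that approximates $\CSP(\struct A)$. It captures the instances that are unsatisfiable or have a solution with at most $n$ values. This is enough to obtain from $(\LL;Y)$ a finite-domain PCSP outside FPC, but it does not give an equivalent problem. They also show that templates with Datalog-interreducible CSPs need not pp-construct each other. Thus the absence of a pp-construction of $\struct Z_p$ leaves it possible that $\CSP(\LL;Y)$ is a disguised form of $\CSP(\struct Z_2)$. Its algorithm, after all, consists of repeated Gaussian elimination.

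\subsection{Contributions}

These observations lead to the following question.

\begin{mainquestion}
Is a CSP in the scope of the Bodirsky-Pinsker conjecture equivalent, under reductions definable in fixed-point logic, to a problem with a finite template? If so, can one do without a promise?
\end{mainquestion}

We write $\PP\le_{\FP}\mathcal Q$ if $\PP$ is expressible in FP with an oracle for $\mathcal Q$, and $\PP\equiv_{\FP}\mathcal Q$ if there are reductions both ways; likewise for FPC. Oracle calls may be negated, nested, and iterated inside fixed points (Section~\ref{sec:reductions}). These reductions include Datalog-reductions, and they preserve expressibility in FP and FPC, respectively. We refer to their equivalence classes as \emph{degrees}.

\subsubsection{Promises are sufficient and necessary}

Our main result answers the question for the two classes above.

\begin{theorem}\label{thm:main}
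Let $\struct A$ be a temporal or phylogeny structure.
\begin{enumerate}
\item\label{it:main1} $\struct A$ pp-constructs a finite PCSP template $(\struct S,\struct T)$ with $\CSP(\struct A)\equiv_{\FP}\PCSP(\struct S,\struct T)$.
\item\label{it:main2} If $\struct A$ does not pp-construct $\struct K_3$ and $\struct C$ is a finite structure with $\CSP(\struct C)\le_{\FPC}\CSP(\struct A)$, then $\CSP(\struct C)$ is solvable in Datalog.
\end{enumerate}
In particular, $\CSP(\QQ;X)$ and $\CSP(\LL;Y)$ are FP-equivalent to a finite-domain PCSP, but not FPC-equivalent to any finite-domain CSP.
\end{theorem}

By item~\eqref{it:main2}, no template whose CSP is FPC-reducible to $\CSP(\LL;Y)$ can pp-construct any $\struct Z_p$. This covers $(\LL;Y)$ itself and all the modifications of it produced in~\cite{PRSSW}. The item rests on a general obstruction, which Rydval and Spiess~\cite{RS} found for many-one reductions based on Datalog and which we establish for Turing reductions with counting.

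\begin{theorem}\label{thm:cyclic}
Let $p$ be a prime and let $\struct A$ be a structure, finite or infinite, with a cyclic polymorphism of arity $p$. Then $\CSP(\struct Z_p)\not\le_{\FPC}\CSP(\struct A)$.
\end{theorem}

\subsubsection{There are three degrees}

Theorem~\ref{thm:cyclic} does not apply to $(\LL;Y)$, which pp-defines $\neq$ and so has no cyclic polymorphism. We get around this by reducing phylogeny problems to temporal ones. The reduction is part of a complete classification.

\begin{theorem}\label{thm:three}
For every temporal or phylogeny structure $\struct A$, exactly one of the following holds.
\begin{enumerate}
\item $\CSP(\struct A)$ is expressible in FP.
\item $\struct A$ pp-constructs $(\QQ;X)$, and $\CSP(\struct A)\equiv_{\FP}\CSP(\QQ;X)$.
\item $\struct A$ pp-constructs $\struct K_3$, and $\CSP(\struct A)\equiv_{\FP}\CSP(\struct K_3)$.
\end{enumerate}
These three degrees form a strictly increasing chain, also with respect to $\le_{\FPC}$.
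\end{theorem}

For temporal structures, the division into the three cases is from~\cite{BR}. For phylogeny structures, it completes the study of expressibility in FPC begun in~\cite{PRSSW}. Together with Theorem~\ref{thm:main}\eqref{it:main1}, it shows that a phylogeny CSP is either expressible in FP or pp-constructs a finite-domain PCSP outside FPC. This settles the phylogeny case of the open question in~\cite[Sect.~5.3]{PRSSW}.

\subsubsection{Sandwiches come in infinitely many degrees}

The PCSP that represents the middle degree is the first member of an infinite family.

\begin{theorem}\label{thm:hierarchy}
There are finite PCSP templates $(\struct S_m,\struct T_m)$, indexed by the squarefree integers $m>1$, such that the problems $\PP_m\coloneqq\PCSP(\struct S_m,\struct T_m)$ have the following properties.
\begin{enumerate}
\item\label{it:h1} $\PP_m\le_{\FPC}\PP_n$ if and only if $n$ divides $m$, and no $\PP_m$ is expressible in FPC.
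\item\label{it:h2} $\PP_m\le_{\FP}\CSP(\struct Z_p)$ for every prime $p$ dividing $m$, whereas every finite-domain CSP that is FPC-reducible to $\PP_m$ is solvable in Datalog.
\item\label{it:h3} $\PP_2\equiv_{\FP}\CSP(\QQ;X)$, and $(\QQ;X)$ pp-constructs $(\struct S_m,\struct T_m)$ for every even $m$.
\item\label{it:h4} For every prime $p$, there is a reduct $\struct M_p$ of a finitely bounded homogeneous structure with $\PP_p\equiv_{\FP}\CSP(\struct M_p)$.
\end{enumerate}
\end{theorem}

Hence the finite-domain CSPs pp-constructed by $(\QQ;X)$ or $(\LL;Y)$ occupy a single degree. The degrees of the finite-domain PCSPs that these templates pp-construct contain every finite partial order, an infinite antichain, and an infinite descending chain. Moreover, the tractable CSPs in the scope of the conjecture meet infinitely many pairwise incomparable degrees that contain no finite-domain CSP.

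\subsection{Related work}

The closest work is that of Rydval and Spiess~\cite{RS} on \emph{Datalog pp-sampling}, a many-one reduction built from Datalog programs and gadgets that may grow with the instance. They prove Theorem~\ref{thm:cyclic} for this notion of reduction~\cite[Thm.~18]{RS} and deduce that $\CSP(\struct Z_2)$ has no such reduction to $\CSP(\QQ;X)$. They report that the case of finite $\struct A$ also follows from a classification for rank logic announced by Peng and Wu. Separations for pp-sampling do not automatically survive the passage to our reductions. For instance, $\CSP(\QQ;X)$ does not reduce to $\CSP(\struct Z_2)$ by Datalog pp-sampling~\cite[Thm.~2]{RS}, although $\CSP(\QQ;X)\le_{\FP}\CSP(\struct Z_2)$. Since $\PP_2$ has a gadget reduction to $\CSP(\struct Z_2)$, the equivalence in Theorem~\ref{thm:hierarchy}\eqref{it:h3} is out of reach of pp-sampling as well.

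Mottet~\cite{Mottet} showed that every CSP in the scope of the conjecture is polynomial-time equivalent to a PCSP with a finite right template. In Theorem~\ref{thm:main}, both templates are finite. Bodirsky and Grzywaczyk~\cite{BG} recently classified expressibility in FPC for a common generalization of finite and temporal templates. Their obstructions are $(\QQ;X)$ and the finite affine structures, and our results show that these lie in different degrees.

Our lower bounds use the structures of Cai, F\"urer, and Immerman~\cite{CFI} and a variant of the multipedes of Gurevich and Shelah~\cite{GS}; multipedes were applied to $(\QQ;X)$ in~\cite{BR}. The idea of evaluating a logical operator on the orbits of a $p$-group of automorphisms comes from Gr\"adel and Pakusa~\cite{GP}; see also~\cite{GGPP}. Goenka and Thakkar~\cite{GT} use it for fixed-point logic with second-order counting modulo $p$. The structures needed for Theorem~\ref{thm:hierarchy}\eqref{it:h1} lack such automorphisms, and there we use instead the classical trace criterion for the semisimplicity of adjacency algebras.

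\subsection{Organization of this paper}

Section~\ref{sec:prelim} fixes the terminology. In Section~\ref{sec:sandwich}, we construct the problems $\PP_m$ and prove the equivalences in Theorem~\ref{thm:hierarchy}. Section~\ref{sec:lower} contains the lower bounds and the proofs of Theorems~\ref{thm:cyclic} and~\ref{thm:hierarchy}. In Section~\ref{sec:phylo}, we classify phylogeny CSPs and deduce Theorems~\ref{thm:three} and~\ref{thm:main}. Section~\ref{sec:conclusion} poses two open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Relational structures}

All signatures are finite and relational, and $[n]$ denotes $\{1,\dots,n\}$. We write $\struct I\to\struct A$ if there is a homomorphism from $\struct I$ to $\struct A$. The relations of a \emph{factor} of a structure are the images of its relations under the factor map. If a group $G$ acts on $\struct A$ by automorphisms, then $\struct A/G$ is the factor whose elements are the orbits. A \emph{polymorphism} $f\colon\struct A^n\to\struct A$ with $n\geq 2$ is \emph{cyclic} if it is invariant under cyclic shifts of its arguments.

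A \emph{pp-power} of $\struct A$ is a structure on some $A^d$ whose relations have primitive positive (pp) definitions in $\struct A$. The structure $\struct A$ \emph{pp-constructs} every structure homomorphically equivalent to one of its pp-powers, and it pp-constructs a PCSP template if it pp-constructs a cheese for it. We use three standard facts, for which see~\cite{BOP}:
\begin{itemize}
\item pp-constructions compose;
\item $\struct K_3$ pp-constructs every finite structure;
\item an $\omega$-categorical model-complete core pp-constructs its expansions by a singleton unary relation.
\end{itemize}
The last fact applies to temporal structures that pp-define $<$ and to phylogeny structures that pp-define $|$, since their endomorphisms agree with automorphisms on finite sets (cf.~\cite[Lem.~5]{BJP}).

\subsection{Full powers}

The \emph{full power} $\struct A^{[d]}$ has domain $A^d$. Its relations state that a relation of $\struct A$ holds on prescribed entries of their arguments, or that prescribed entries of two tuples coincide; the exact list is in~\cite[Sect.~4.1]{PRSSW}. It is a pp-power of $\struct A$, and its defining formulas depend only on $d$ and the signature. Hence $\struct I\to\struct A$ implies $\struct I^{[d]}\to\struct A^{[d]}$. For $d\ge2$, full powers are connected, because any two tuples share an entry with a common third one.

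\begin{lemma}[{\cite[Sect.~4.2]{PRSSW}}; see also~\cite{BM,Mottet}]\label{lem:lifting}
Let $\struct A$ be a reduct of a finitely bounded homogeneous structure $\struct B$ whose bounds have at most $d$ elements and whose relations have arity less than $d$. Then a finite structure $\struct I$ maps to $\struct A$ if and only if $\struct I^{[d]}$ maps to the finite structure $\struct A^{[d]}/\Aut(\struct B)$.
\end{lemma}

\subsection{Fixed-point logic with oracles}\label{sec:reductions}

FP extends first-order logic by inflationary fixed points. A formula of FPC is evaluated in the disjoint union of the input $\struct I$ with the ordered set of numbers $\{0,\dots,|I|\}$, and it may also state that a definable set has a given number of elements; see~\cite{Otto}.

An \emph{interpretation} builds a new structure from the input and a tuple of parameters. It takes a disjoint union of finitely many definable sets of tuples, equips it with definable relations, and factors by the equivalence relation generated by a definable binary relation. In the case of FPC, the tuples may contain numbers. To extend a logic by an \emph{oracle} for an isomorphism-closed class $\mathcal K$ of finite structures, we add, for every interpretation, a formula stating that the interpreted structure belongs to $\mathcal K$. The parameters are the free variables of this formula. The formulas of the interpretation may themselves contain oracle calls and fixed-point variables.

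A \emph{completion} of a PCSP is an isomorphism-closed class that contains all of its positive instances and none of its negative ones. A CSP is its own unique completion. A problem is \emph{expressible} in a logic if one of its completions is definable in it. For $\mathcal L\in\{\FP,\FPC\}$, we write $\PP\le_{\mathcal L}\mathcal Q$ if there is a single $\mathcal L$-sentence with an oracle that defines a completion of $\PP$ whenever the oracle is a completion of $\mathcal Q$.

The usual substitution of interpretations into formulas shows that both relations are transitive. If $\struct A$ pp-constructs $(\struct S,\struct T)$, then $\PCSP(\struct S,\struct T)\le_{\FP}\CSP(\struct A)$ by~\cite{ABD}; see~\cite[Thm.~2.7]{BR}.

\section{A sandwich equivalent to its cheese}\label{sec:sandwich}

In this section and the next, $R$ and $U$ denote the ternary and the unary symbol in the signature of $\struct Z_m$.

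\subsection{Linear equations to leading order}

Let $p$ be a prime. The domain of $\struct M_p$ consists of $0$ and the formal monomials $ct^r$ with $c\in\FF_p\setminus\{0\}$ and $r\in\QQ$. The \emph{exponent} of $ct^r$ is $r$, and that of $0$ is $\infty$. We write $[t^r]a$ for the coefficient of $t^r$ in $a$, which is zero unless $a$ has exponent $r$. The relation $U$ consists of the non-zero elements. The relation $R$ consists of $(0,0,0)$ and of all other triples $(a,b,c)$ such that
\[
[t^r]a+[t^r]b=[t^r]c,\qquad\text{where $r$ is the least exponent of $a,b,c$.}
\]
The map $c\mapsto ct^0$ is a homomorphism from $\struct Z_p$ to $\struct M_p$.

Let $\struct B_p$ be the expansion of $\struct M_p$ by the preorder that compares exponents and by one unary predicate for each coefficient in $\FF_p$, where the element $0$ has coefficient $0$. An isomorphism between finite substructures induces an increasing map on rational exponents. Extending this map to $\alpha\in\Aut(\QQ;<)$ gives the automorphism $ct^r\mapsto ct^{\alpha(r)}$, so $\struct B_p$ is homogeneous. Its finite substructures are described by the following conditions: the preorder is total; the coefficient predicates form a partition; an element is determined by its exponent and its coefficient; an element with coefficient $0$ lies strictly above all others; and $R$ and $U$ obey their definitions. Hence $\struct B_p$ is finitely bounded, with bounds of at most three elements.

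Let $\struct I$ be a finite $\{R,U\}$-structure. A \emph{$p$-solution} on $K\subseteq I$ is a map $s\colon K\to\FF_p$ such that $s(x)+s(y)=s(z)$ for all $(x,y,z)\in R^{\struct I}\cap K^3$. We call $K$ \emph{$p$-rigid} if the zero map is the only $p$-solution on $K$. A union of $p$-rigid sets is $p$-rigid, so there is a largest one, which we denote by $\rho_p(\struct I)$. The next lemma is a version for all primes of the free-set algorithm for $(\QQ;X)$ from~\cite{BK,BR}.

\begin{lemma}\label{lem:peeling}
Every $R$-preserving map from $\struct I$ to $\struct M_p$ vanishes on $\rho_p(\struct I)$, and some such map vanishes nowhere else. Hence $\struct I\to\struct M_p$ if and only if $U^{\struct I}\cap\rho_p(\struct I)=\emptyset$.
\end{lemma}

\begin{proof}
Suppose that $h$ preserves $R$ and is not identically zero on $\rho_p(\struct I)$. Let $r$ be the least exponent that it takes there. Then $x\mapsto[t^r]h(x)$ is a non-zero $p$-solution on $\rho_p(\struct I)$, a contradiction.

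For the second claim, set $K_0\coloneqq I$. As long as $K_i$ is not $p$-rigid, choose a non-zero $p$-solution $s_i$ on $K_i$ and let $K_{i+1}$ be its zero set. The process ends with a $p$-rigid set $K_n\subseteq\rho_p(\struct I)$. Define $h(x)\coloneqq s_i(x)t^i$ for $x\in K_i\setminus K_{i+1}$ and $h(x)\coloneqq0$ for $x\in K_n$. Consider a triple in $R^{\struct I}$ that is not contained in $K_n$, and let $K_i$ be the last set containing it. The least exponent in its image is $i$, and the coefficients of $t^i$ are the values of $s_i$. So $h$ preserves $R$.
\end{proof}

For $p=2$, the following polymorphism is essentially the operation $\mathrm{mx}$ of~\cite{BK}.

\begin{lemma}\label{lem:Mcyclic}
$\struct M_p$ has a cyclic polymorphism of arity $p$.
\end{lemma}

\begin{proof}
We work in the ring $\FF_p[T]/(T^p-1)=\FF_p[T]/((T-1)^p)$. Fix an order embedding $\iota$ of the lexicographic product $\QQ\times\{0,\dots,p-1\}$ into $\QQ$. Set $f(0,\dots,0)\coloneqq0$. For any other tuple $\bar a=(a_1,\dots,a_p)$, with least exponent $r$, write
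\[
\sum\nolimits_{i}([t^r]a_i)\,T^i=c\,(T-1)^j+\text{higher powers of }(T-1),\qquad c\neq0,\quad j<p,
\]
and set $f(\bar a)\coloneqq ct^{\iota(r,j)}$. A cyclic shift of $\bar a$ multiplies the sum by a power of $T$, which changes neither $c$ nor $j$. So $f$ is cyclic, and it clearly preserves $U$.

Suppose that $(a_i,b_i,c_i)\in R$ for all $i$ and that the least exponent $r$ among these $3p$ entries is finite. The coefficients of $t^r$ in $\bar a,\bar b,\bar c$ give ring elements $\alpha,\beta,\gamma$, not all zero, with $\alpha+\beta=\gamma$. Let $(T-1)^j$ be the lowest power occurring in one of them. The least exponent of $f(\bar a),f(\bar b),f(\bar c)$ is $\iota(r,j)$, and their coefficients at this exponent are those of $(T-1)^j$ in $\alpha,\beta,\gamma$. Hence $f$ preserves $R$.
\end{proof}

\subsection{The finite templates}

For a squarefree integer $m>1$, we set
\[
\struct S_m\coloneqq\struct Z_m^{[4]},\qquad
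\struct T_m\coloneqq\bigsqcup_{p\mid m\text{ prime}}\struct M_p^{[4]}/\Aut(\struct B_p),\qquad
\PP_m\coloneqq\PCSP(\struct S_m,\struct T_m).
\]
For every prime $p$ dividing $m$, we have
\begin{equation}\label{eq:sandwich}
\struct S_m\to\struct Z_p^{[4]}\to\struct M_p^{[4]}\to\struct T_m.
\end{equation}
Thus both $\struct Z_p$ and $\struct M_p$ pp-construct $(\struct S_m,\struct T_m)$.

The algorithm in Lemma~\ref{lem:peeling} asks whether a variable is non-zero in some $p$-solution, which is an instance of $\CSP(\struct Z_p)$. However, it does not need the exact answer. Discarding a variable does no harm as long as the variable lies outside $\rho_p(\struct I)$, and so an oracle for a promise problem is enough.

\begin{proposition}\label{prop:complete}
For every prime $p$, we have $\CSP(\struct M_p)\equiv_{\FP}\PP_p$.
\end{proposition}

\begin{proof}
By~\eqref{eq:sandwich}, we have $\PP_p\le_{\FP}\CSP(\struct M_p)$. For the converse, let $\mathcal K$ be any completion of $\PP_p$ and let $\struct I$ be an instance of $\CSP(\struct M_p)$. For $u\in K\subseteq I$, let $\struct I_{K,u}$ be the structure on $K$ with the relations $R^{\struct I}\cap K^3$ and $\{u\}$. Starting from $K=I$, iterate the step
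\[
K\ \longmapsto\ K\setminus\{u\in K\mid(\struct I_{K,u})^{[4]}\in\mathcal K\}.
\]
The complement of the limit is an inflationary fixed point. Hence the limit is defined by an FP formula with oracle $\mathcal K$, and the formula does not depend on $\mathcal K$. By Lemma~\ref{lem:peeling}, it suffices to show that the limit is $\rho_p(\struct I)$.

If $u\in\rho_p(\struct I)\subseteq K$, then $\struct I_{K,u}\nrightarrow\struct M_p$ by Lemma~\ref{lem:peeling}. By Lemma~\ref{lem:lifting}, we get $(\struct I_{K,u})^{[4]}\nrightarrow\struct T_p$, so $u$ is not removed. Therefore $\rho_p(\struct I)\subseteq K$ at every stage. If $K$ is not $p$-rigid, then some $p$-solution on $K$ takes the value $1$ at some $u$. Then $\struct I_{K,u}\to\struct Z_p$, so $(\struct I_{K,u})^{[4]}\to\struct S_p$, and $u$ is removed. Therefore the limit is $p$-rigid.
\end{proof}

\subsection{The prime two}

We identify the elements of $\struct M_2$ with their exponents, so that its domain becomes $\QQ\cup\{\infty\}$ and $U$ becomes $\QQ$. Let $R_n$ consist of $(\infty,\dots,\infty)$ and of all $n$-tuples whose minimum is attained an even number of times. Then $R_3=R$, and $R\cap\QQ^3=X$. The restrictions of the $R_n$ to $\QQ$ already appear in~\cite{BR,PRSSW}.

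\begin{lemma}\label{lem:two}
Every $R_n$ has an equality-free pp-definition from $R$. The structures $\struct M_2$ and $(\QQ;X)$ pp-construct each other.
\end{lemma}

\begin{proof}
We define $R_1$ by $R(x,x,x)$ and $R_2$ by $\exists h\,(R(x,y,h)\wedge R_1(h))$. For $n\ge3$, we claim that
\begin{equation}\label{eq:long}
R_{n+1}(x_1,\dots,x_{n+1})\iff\exists h\,\big(R_n(x_1,\dots,x_{n-1},h)\wedge R(h,x_n,x_{n+1})\big).
\end{equation}
Both sides hold if all $x_i$ are $\infty$, so assume otherwise. Given a witness $h$, let $r$ be the minimum of $h$ and the $x_i$. Each conjunct has an even number of entries equal to $r$. So an even number of the $x_i$ equal $r$, and this number is positive.

Conversely, let $r$ be the minimum of a tuple in $R_{n+1}$, and divide its entries into two groups according to the conjuncts. If $r$ occurs an odd number of times in each group, take $h=r$. Otherwise, choose a group containing $r$; its conjunct holds for every $h>r$. Let $r'$ be the minimum of the other group. Take $h=r'$ if $r'=\infty$ or if $r'$ occurs in that group an odd number of times, and take any rational $h>r'$ otherwise. This proves~\eqref{eq:long}. It also shows that $h$ can be chosen in $\QQ$ if all $x_i$ are in $\QQ$.

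Restricting $R$ to $U$ shows that $\struct M_2$ pp-constructs $(\QQ;X)$. In $(\QQ;X)$, the formula $X(x,x,y)$ defines $x<y$, so we may use the rational number $0$ as a constant. By~\eqref{eq:long}, the relations $R_4(x,y,z,0)$ and $x<0$ on $\QQ$ are then pp-definable. The structure with these two relations maps to $\struct M_2$ by fixing the negative numbers and sending the others to $\infty$. Conversely, $\struct M_2$ maps to it by embedding $\QQ$ into the negative rationals and sending $\infty$ to $0$.
\end{proof}

\section{Lower bounds for reductions}\label{sec:lower}

\subsection{Colourings of tuples}

A \emph{$k$-colouring} of a pair $(\struct I_0,\struct I_1)$ of finite structures assigns a colour $c(\bar x)$ to every tuple of length at most $k$ over either structure. The two empty tuples must have the same colour. Moreover, whenever $\bar x$ over $\struct I_i$ and $\bar y$ over $\struct I_j$ have the same colour, where $i=j$ is allowed, we require the following.
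\begin{itemize}
\item[(C1)] They have the same length $\ell$ and satisfy the same atomic formulas.
\item[(C2)] $c(x_{\iota(1)},\dots,x_{\iota(n)})=c(y_{\iota(1)},\dots,y_{\iota(n)})$ for all $n\le k$ and $\iota\colon[n]\to[\ell]$.
\item[(C3)] If $\ell<k$, then $|\{x\in I_i\mid c(\bar xx)=\gamma\}|=|\{y\in I_j\mid c(\bar yy)=\gamma\}|$ for every colour $\gamma$.
\end{itemize}
The non-zero numbers in (C3) are the \emph{valencies} of the colouring. By (C2) and (C3), each colour occurs equally often in both structures, and the number of its occurrences is a product of valencies. The colouring is \emph{$p$-symmetric} if, for both $i$, the colour classes in $\struct I_i$ are the orbits of a $p$-group $G_i\le\Aut(\struct I_i)$.

\begin{proposition}\label{prop:transfer}
For every FPC sentence $\phi$ with an oracle for $\CSP(\struct A)$, there is a $k$ such that $\struct I_0$ and $\struct I_1$ agree on $\phi$ in each of the following cases, where $p$ and $q$ denote primes.
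\begin{enumerate}
\item\label{it:t1} The pair has a $p$-symmetric $k$-colouring, and $\struct A$ has a cyclic polymorphism of arity $p$.
\item\label{it:t2} The pair has a $k$-colouring with no valency divisible by $q$, and $\struct A=\struct Z_q$.
\end{enumerate}
\end{proposition}

\begin{proof}
The lengths of all tuples in this proof are bounded in terms of $\phi$, and we choose $k$ above this bound. By (C3), the two structures have the same size. If this size is at most $k$, then they are isomorphic by (C1), so we may assume that it is larger.

Adjoin the numbers to both structures. Colour a mixed tuple by the positions and values of its numerical entries, together with the colour of the remaining subtuple. This gives a $k$-colouring that satisfies the same hypothesis. Using numbers as tags and padding, we may assume that each interpretation in $\phi$ starts from a single definable set of tuples. We may also assume that fixed-point operators have no first-order parameters, since these can be turned into arguments of the fixed-point variable.

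Call a pair of relations on $\struct I_0$ and $\struct I_1$ \emph{invariant} if there is one set of colours that defines both. We show by induction that every subformula of $\phi$ defines an invariant pair, provided that its free fixed-point variables denote invariant pairs. For atomic formulas, connectives, quantifiers, and counting, this follows from (C1)--(C3). For a fixed point, it follows by induction on the stages.

It remains to consider an oracle call. Let $\bar a$ over $\struct I_i$ and $\bar b$ over $\struct I_j$ be parameter tuples of the same colour; we must show that they receive the same answer. The maps $\bar x\mapsto c(\bar a\bar x)$ and $\bar y\mapsto c(\bar b\bar y)$ form a $(k-|\bar a|)$-colouring of $(\struct I_i,\struct I_j)$. It has no new valencies, and in case~\eqref{it:t1} it is $p$-symmetric with respect to the stabilizers of $\bar a$ and $\bar b$. After renaming, we can therefore disregard the parameters. The oracle is then applied to structures $\struct J_0$ and $\struct J_1$ that are given by an invariant set $D$ of tuples, invariant relations on $D$, and an invariant binary relation $\varepsilon$ generating the equivalence.

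\smallskip\emph{Case~\eqref{it:t1}.}
Let $f$ be the cyclic polymorphism. We first show that if a finite $p$-group $G$ acts on a structure $\struct J\to\struct A$ by automorphisms, then $\struct J/G\to\struct A$. If $G$ is non-trivial, it has a normal subgroup $N$ of index $p$. By induction on $|G|$, there is an $N$-invariant homomorphism $h\colon\struct J\to\struct A$. For $g\in G\setminus N$, the map
\[
x\mapsto f\big(h(x),h(gx),\dots,h(g^{p-1}x)\big)
\]
is a homomorphism. It is $N$-invariant because $N$ is normal, and $g$-invariant because $f$ is cyclic and $g^p\in N$. So it factors through $\struct J/G$.

Hence $\struct J_i\to\struct A$ if and only if $\struct J_i/G_i\to\struct A$. The elements of $\struct J_i/G_i$ are the colours of the tuples in $D$, modulo the equivalence generated by the pairs $(c(\bar x),c(\bar y))$ with $\varepsilon(\bar x,\bar y)$. Its relations are obtained in the same way from the colours of related tuples. The same colours occur in both structures, and the colour of a concatenation determines the colours of its parts. Thus $\struct J_0/G_0$ and $\struct J_1/G_1$ are isomorphic.

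\smallskip\emph{Case~\eqref{it:t2}.}
The condition $\struct J_i\to\struct Z_q$ says that a linear system $M_ix=b_i$ over $\FF_q$ is solvable. It has an unknown for each element of $D$, an equation for each constraint, and an equation identifying the two unknowns in each pair from $\varepsilon$. By tagging, padding, and adding zero rows and columns, we may index both the rows and the columns by all tuples of a fixed length $d$. Let $B_i$ be the square matrix all of whose columns equal $b_i$. The entries of $M_i$ and $B_i$ at $(\bar x,\bar y)$ depend only on $c(\bar x\bar y)$.

For each colour $\gamma$ of $2d$-tuples, let $A_{i,\gamma}$ be its characteristic matrix in $\struct I_i$, and let $\mathcal A_i$ be the $\FF_q$-span of these matrices. It contains the identity by (C1), and it is closed under transposition by (C2). By (C2) and (C3), it is closed under multiplication, with structure constants that do not depend on $i$. So $A_{0,\gamma}\mapsto A_{1,\gamma}$ defines an algebra isomorphism $\theta$, and $\theta(M_0)=M_1$ and $\theta(B_0)=B_1$.

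We claim that $\mathcal A_0$ is semisimple. Let $Z=\sum_\gamma z_\gamma A_{0,\gamma}$ belong to its Jacobson radical. Then $ZA_{0,\gamma}^{\mathsf T}$ is nilpotent, and therefore
\[
0=\operatorname{tr}\big(ZA_{0,\gamma}^{\mathsf T}\big)=z_\gamma n_\gamma,
\]
where $n_\gamma$ is the number of tuples of colour $\gamma$ in $\struct I_0$. As a product of valencies, $n_\gamma$ is non-zero in $\FF_q$. Hence $Z=0$, which proves the claim.

A finite semisimple algebra is a product of matrix algebras over fields, so there is $N_0\in\mathcal A_0$ with $M_0N_0M_0=M_0$. With $N_1\coloneqq\theta(N_0)$, we also have $M_1N_1M_1=M_1$. Consequently, $M_ix=b_i$ is solvable if and only if $M_iN_iB_i=B_i$. Since $\theta$ is an isomorphism, this identity holds for both $i$ or for neither.
\end{proof}

\subsection{Covers of linear systems}

A \emph{system} $\Sigma$ over $\ZZ_m$ consists of a finite set $V$ of variables and of equations $x+y=z+b$, where $x,y,z\in V$ and $b\in\ZZ_m$. Replacing every $b$ by $0$ gives the system $\Sigma^0$. A \emph{$k$-strategy} for $\Sigma$ assigns to each $W\subseteq V$ with $|W|\le k$ a coset $H_W$ of a subgroup of $\ZZ_m^W$ such that:
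\begin{itemize}
\item the members of $H_W$ satisfy all equations whose variables lie in $W$;
\item the projection of $H_W$ to any $W'\subseteq W$ equals $H_{W'}$.
\end{itemize}
The subgroups $H_W^0\coloneqq H_W-H_W$ then form a $k$-strategy for $\Sigma^0$.

The \emph{cover} $\struct C(\Sigma)$ is the $\{R,U\}$-structure with domain $(V\times\ZZ_m)\cup\{e\}$ and $U=\{e\}$. Its relation $R$ consists of all triples $((v,i),e,(v,i+1))$ and, for each equation $x+y=z+b$, all triples $((x,i),(y,j),(z,l))$ with $i+j=l+b$.

\begin{lemma}\label{lem:cover}
Let $\Sigma$ be a system over $\ZZ_m$ and let $p$ be a prime dividing $m$.
\begin{enumerate}
\item\label{it:c1} $\struct C(\Sigma^0)\to\struct Z_m$.
\item\label{it:c2} If $\Sigma$ is unsolvable modulo $p$, then $\struct C(\Sigma)\nrightarrow\struct Z_p$. If moreover $\Sigma^0$ has only the zero solution modulo $p$, then the domain of $\struct C(\Sigma)$ is $p$-rigid.
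\item\label{it:c3} If $\Sigma$ has a $k$-strategy, then $(\struct C(\Sigma^0),\struct C(\Sigma))$ has a $k$-colouring whose valencies divide $m$. It is $p$-symmetric if $m=p$ and every member of every $H^0_W$ extends to a solution of $\Sigma^0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For~\eqref{it:c1}, send $(v,i)$ to $i$ and $e$ to $1$.

For~\eqref{it:c2}, let $s$ be a $p$-solution on the domain of $\struct C(\Sigma)$. Then $s(v,i)=s(v,0)+i\,s(e)$, and each equation of $\Sigma$ gives $s(x,0)+s(y,0)+b\,s(e)=s(z,0)$. If $s(e)$ were non-zero, then $v\mapsto-s(v,0)/s(e)$ would solve $\Sigma$ modulo $p$. So $s(e)=0$, and $v\mapsto s(v,0)$ solves $\Sigma^0$ modulo $p$. Both claims follow.

For~\eqref{it:c3}, consider a tuple $((v_1,i_1),\dots,(v_\ell,i_\ell))$ over $\struct C(\Sigma)$, and let $W=\{v_1,\dots,v_\ell\}$. Its colour consists of $\bar v$ and the set
\[
\{\bar\imath-h(\bar v)\mid h\in H_W\}\subseteq\ZZ_m^\ell.
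\]
For tuples over $\struct C(\Sigma^0)$, we use $H^0_W$ in place of $H_W$. In both cases, the set is a coset of $L(\bar v)\coloneqq\{h(\bar v)\mid h\in H^0_W\}$. A tuple containing $e$ is coloured by the positions of $e$ and the colour of the remaining subtuple.

Let $\delta$ be any member of the coset. If $v_a=v_b$, then $i_a-i_b=\delta_a-\delta_b$. An equation on the variables $(v_a,v_b,v_c)$ puts the corresponding triple into $R$ if and only if $\delta_a+\delta_b=\delta_c$, and this holds in both covers. This gives (C1). Condition (C2) follows from the projection property of strategies.

For (C3), extend the tuple by an element $(v,i)$. The possible colours of the extension correspond to the cosets of $L(\bar vv)$ that project onto the given coset of $L(\bar v)$. Each is attained by exactly $|L(\bar vv)|/|L(\bar v)|$ values of $i$. This number is the order of the kernel of the projection $L(\bar vv)\to L(\bar v)$, and the kernel embeds into $\ZZ_m$.

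Finally, let $m=p$. The solutions $g$ of $\Sigma^0$ form a $p$-group, which acts on both covers by the automorphisms $(v,i)\mapsto(v,i+g(v))$ that fix $e$. Two tuples over the same cover and with the same $\bar v$ have the same colour if and only if they differ by a member of $L(\bar v)$. Under the extension hypothesis, this means that they lie in the same orbit.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cyclic}}

We apply Lemma~\ref{lem:cover} to the usual flow equations on a complete graph. Let $k$ be given and set $n\coloneqq k+1$. Each $u\in[n]$ \emph{owns} the variables $f_{u,1},\dots,f_{u,n}$ and $s_{u,0},\dots,s_{u,n}$. Let $b_1\coloneqq1$ and $b_u\coloneqq0$ for $u>1$. The system $\Sigma$ over $\ZZ_p$ consists of the equations
\[
s_{u,0}=0,\qquad f_{u,u}=0,\qquad f_{u,v}+f_{v,u}=s_{u,0},\qquad s_{u,v-1}+f_{u,v}=s_{u,v},\qquad s_{u,n}=b_u
\]
for all $u,v\in[n]$, where $x=b$ abbreviates $x+x=x+b$. The first four kinds of equations imply $\sum_us_{u,n}=0$, so $\Sigma$ is unsolvable.

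Let $F_u$ be the affine space of assignments that satisfy all equations other than $s_{u,n}=b_u$. It is non-empty: set $f_{v,u}=b_v=-f_{u,v}$ for $v\neq u$, set the other $f$-variables to zero, and compute the partial sums. Every member of $F_u$ satisfies $s_{u,n}=b_u-1$. For $v\neq u$, we obtain a bijection $F_u\to F_v$ by adding $1$ to $f_{u,v}$, subtracting $1$ from $f_{v,u}$, and updating the partial sums. This bijection changes only variables owned by $u$ or $v$.

Given a set $W$ of at most $k$ variables, choose $u$ that owns none of them, and let $H_W$ be the projection of $F_u$ to $W$. By the previous paragraph, $H_W$ does not depend on the choice of $u$, so these sets form a $k$-strategy. The difference of two members of $F_u$ solves all of $\Sigma^0$. By Lemma~\ref{lem:cover}, the pair $(\struct C(\Sigma^0),\struct C(\Sigma))$ has a $p$-symmetric $k$-colouring, and only its first member maps to $\struct Z_p$. As $k$ was arbitrary, the theorem follows from Proposition~\ref{prop:transfer}\eqref{it:t1}. \qed

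\subsection{Proof of Theorem~\ref{thm:hierarchy}}

Here we need systems that have a strategy and whose covers are rigid. Call a system \emph{$k$-sparse} if, for every non-empty set $F$ of at most $2k$ equations, more than $|F|$ variables occur exactly once in $F$. That sparse systems are locally consistent is a standard observation going back to~\cite{FV}.

\begin{lemma}\label{lem:sparse}
If $m$ is squarefree and $k\geq1$, then every $k$-sparse system over $\ZZ_m$ has a $k$-strategy.
\end{lemma}

\begin{proof}
By the Chinese remainder theorem, we may assume that $m$ is prime. Write each equation as $x+y-z=b$. For a vector $\lambda$ of coefficients, let $\ell_\lambda=b_\lambda$ be the corresponding linear combination of the equations, and let $|\lambda|$ be the number of non-zero coefficients. By sparsity, if $0<|\lambda|\le2k$, then $\ell_\lambda$ involves more than $|\lambda|$ variables.

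For $|W|\le k$, let $\Lambda_W$ be the set of all $\lambda$ with $|\lambda|\le k$ such that $\ell_\lambda$ involves only variables from $W$. If $\lambda,\mu\in\Lambda_W$, then $|\lambda+\mu|\le2k$ and $\ell_{\lambda+\mu}$ involves at most $k$ variables, so $|\lambda+\mu|\le k$. Thus $\Lambda_W$ is a vector space, and $\lambda\mapsto\ell_\lambda$ is injective on it. It follows that the equations $\ell_\lambda=b_\lambda$ with $\lambda\in\Lambda_W$ define a non-empty affine space $H_W\subseteq\ZZ_m^W$. They include the original equations on $W$, and they are closed under linear combinations. So the projection of $H_W$ to $W'\subseteq W$ is defined by those among them that involve only $W'$, and it equals $H_{W'}$.
\end{proof}

\begin{lemma}\label{lem:rigid}
For every $k\geq 1$ and every prime $p$ dividing $m$, there is a $k$-sparse system $\Sigma_p$ over $\ZZ_m$ such that, modulo $p$, the system $\Sigma_p$ is unsolvable and $\Sigma_p^0$ has only the zero solution.
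\end{lemma}

\begin{proof}
Free groups are residually finite $p$-groups~\cite{Iwasawa}. Hence there is a finite $p$-group $G$ with elements $g_1,\dots,g_4$ such that no non-empty reduced word of length at most $4k$ in these elements and their inverses equals $1$. Take a variable $x_g$ and the two equations
\[
x_{gg_1}+x_{gg_2}=x_g+b_g,\qquad x_{gg_3}+x_{gg_4}=x_g+b'_g
\]
for each $g\in G$. There are more equations than variables, so the constants can be chosen to make the system unsolvable modulo $p$.

The group $G$ acts by left translation on the $\FF_p$-space of solutions of $\Sigma_p^0$ modulo $p$. A $p$-group acting linearly on a non-zero finite $\FF_p$-space fixes a non-zero vector. Here a fixed vector is constant, and its value $c$ satisfies $c+c=c$. So the space is zero.

To verify sparsity, view each equation as a path with two edges and centre $g$ in the Cayley graph of $G$ with respect to $g_1,\dots,g_4$. These paths are edge-disjoint, and the graph has no cycle of length at most $4k$. A non-empty set $F$ of at most $2k$ equations therefore gives a forest with $2|F|$ edges, which has at least $2|F|+1$ vertices. There are $3|F|$ occurrences of variables in $F$, so at least $2(2|F|+1)-3|F|>|F|$ variables occur exactly once.
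\end{proof}

\begin{proposition}\label{prop:coprime}
If $m>1$ is squarefree and the prime $q$ does not divide $m$, then $\PP_m\not\le_{\FPC}\CSP(\struct Z_q)$.
\end{proposition}

\begin{proof}
Given $k$, let $\Sigma$ be the disjoint union of the systems $\Sigma_p$ from Lemma~\ref{lem:rigid}, where $p$ ranges over the prime divisors of $m$. It is $k$-sparse. By Lemmas~\ref{lem:sparse} and~\ref{lem:cover}, the pair $(\struct C(\Sigma^0),\struct C(\Sigma))$ has a $k$-colouring with no valency divisible by $q$, and $\struct C(\Sigma^0)^{[4]}\to\struct S_m$.

For each $p$ dividing $m$, the domain of $\struct C(\Sigma_p)$ is a $p$-rigid subset of $\struct C(\Sigma)$ that contains $e$. So $\struct C(\Sigma)\nrightarrow\struct M_p$ by Lemma~\ref{lem:peeling}. By Lemma~\ref{lem:lifting}, the connected structure $\struct C(\Sigma)^{[4]}$ maps to none of the parts of the disjoint union $\struct T_m$, and hence not to $\struct T_m$.

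A reduction from $\PP_m$ to $\CSP(\struct Z_q)$, composed with the interpretation $\struct I\mapsto\struct I^{[4]}$, would thus distinguish the two covers for every $k$. This contradicts Proposition~\ref{prop:transfer}\eqref{it:t2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hierarchy}]
For item~\eqref{it:h1}, suppose first that $n$ divides $m$. Then $\struct S_m\to\struct S_n\to\struct T_n\to\struct T_m$, so every completion of $\PP_n$ is a completion of $\PP_m$. Otherwise, some prime $q$ divides $n$ but not $m$. By~\eqref{eq:sandwich}, we have $\PP_n\le_{\FP}\CSP(\struct Z_q)$, so $\PP_m\not\le_{\FPC}\PP_n$ by Proposition~\ref{prop:coprime}. The same proposition shows that $\PP_m$ is not expressible in FPC.

The first part of item~\eqref{it:h2} follows from~\eqref{eq:sandwich}. For the second part, Theorem~\ref{thm:finite} leaves us to exclude $\CSP(\struct Z_p)\le_{\FPC}\PP_m$ for every prime $p$. Let $q$ be a prime dividing $m$. By~\eqref{eq:sandwich}, the problem $\PP_m$ reduces to both $\CSP(\struct M_q)$ and $\CSP(\struct Z_q)$. If $p=q$, then $\struct M_q$ has a cyclic polymorphism of arity $p$ by Lemma~\ref{lem:Mcyclic}. If $p\neq q$, then $\struct Z_q$ has the cyclic polymorphism $p^{-1}(x_1+\dots+x_p)$. In both cases, Theorem~\ref{thm:cyclic} applies.

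Items~\eqref{it:h3} and~\eqref{it:h4} follow from Proposition~\ref{prop:complete}, Lemma~\ref{lem:two}, and~\eqref{eq:sandwich}.
\end{proof}

\section{Case study: phylogeny CSPs}\label{sec:phylo}

\subsection{Affine Horn formulas}

The finite substructures of the homogeneous structure $(\LL;|\,)$ are, up to isomorphism, the sets of leaves of finite rooted binary trees. Here $x|yz$ holds if the youngest common ancestor of $y,z$ lies strictly below that of $x,y,z$. In particular, $x|yy$ means $x\neq y$. We write $xy|zw$ if the youngest common ancestors of $x,y$ and of $z,w$ are incomparable. We describe maps from finite sets to $\LL$ by trees.

Let $s\colon V\to\LL$ with $V$ finite. A \emph{split} of $s$ is a map $\sigma\colon V\to\FF_2$ that is either constant or records, for each $v$, which of the two subtrees below the youngest common ancestor of $s(V)$ contains $s(v)$. A constant map has only constant splits. Any other map has exactly two non-constant splits, and they are complementary. The restriction of a split of $s$ to $V'\subseteq V$ is a split of $s|_{V'}$.

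Let $B\le\FF_2^n$ be a subspace containing $(1,\dots,1)$. The \emph{affine formula} $\phi_B(z_1,\dots,z_n)$ states that every split of $(z_1,\dots,z_n)$ lies in $B$. An \emph{affine Horn clause} has the form
\[
(x_1=y_1\wedge\dots\wedge x_r=y_r)\Rightarrow\psi,
\]
where $r\ge0$ and the \emph{conclusion} $\psi$ is $\bot$ or an affine formula. The pairs $(x_i,y_i)$ are its \emph{premises}. A relation is \emph{affine Horn} if it is defined by a conjunction of such clauses. For example, $Y$ is defined by $\phi_B$ for the space $B\le\FF_2^4$ of even-weight vectors, together with a clause excluding constant tuples. We use the classification of Bodirsky, Jonsson, and Pham in the following form.

\begin{theorem}[{\cite[Sects.~4, 6, and~8]{BJP}}]\label{thm:BJP}
A phylogeny structure that does not pp-construct $\struct K_3$ is homomorphically equivalent to a one-element structure, to a first-order reduct of $(\LL;=)$, or to a phylogeny structure that pp-defines $|$ and all of whose pp-definable relations are affine Horn.
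\end{theorem}

\subsection{From leaves to depths}

For a set $\Psi$ of affine formulas over a finite set $V$ of variables, let $\Eq(\Psi)\subseteq V^2$ be the set of pairs identified by every solution of $\Psi$. We compute this set by passing from leaves to the depths of their common ancestors. In a binary tree, the three depths determined by three leaves satisfy the relation $R$ of $\struct M_2$.

Let $\struct D(\Psi)$ be the instance of $\CSP(\struct M_2)$ with a variable $d(x,y)$ for each $(x,y)\in V^2$ and with the following constraints:
\begin{enumerate}
\item[(D1)] $R_1(d(x,x))$ for all $x\in V$;
\item[(D2)] $R(d(x,y),d(y,z),d(x,z))$ for all $x,y,z\in V$;
\item[(D3)] for each $\phi_B(z_1,\dots,z_n)\in\Psi$ and each $a\in B^\perp$, the constraint $R_j$ of the appropriate arity whose arguments list $d(z_1,z_i)$ once if $a_i=1$ and twice if $a_i=0$.
\end{enumerate}
Each $R_j$ is replaced by its definition from Lemma~\ref{lem:two}, with fresh auxiliary variables. We identify $V^2$ with a subset of the domain of $\struct D(\Psi)$.

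\begin{lemma}\label{lem:depth}
We have $\Eq(\Psi)=\rho_2(\struct D(\Psi))\cap V^2$, and $\Psi$ has a solution whose kernel is $\Eq(\Psi)$.
\end{lemma}

\begin{proof}
Say that a map $d\colon V^2\to\QQ\cup\{\infty\}$ satisfying (D1) and (D2) \emph{represents} $s\colon V\to\LL$ if
\[
s(x)|s(y)s(z)\iff d(x,y)<d(y,z)\qquad\text{for all }x,y,z\in V.
\]
Taking $y=z$ shows that in this case $s(x)=s(y)$ if and only if $d(x,y)=\infty$. Every $s$ is represented: for $s(x)\neq s(y)$, let $d(x,y)$ be the depth of their youngest common ancestor in the tree of $s$.

Conversely, every $d$ satisfying (D1) and (D2) represents some $s$. Note that $d$ is symmetric, by (D2) with $z=x$. If $d$ is constantly $\infty$, take $s$ constant. Otherwise, let $r$ be the least value of $d$. In each triple from (D2), the value $r$ occurs twice or not at all. So the condition $d(x,y)>r$ defines an equivalence relation with exactly two classes. By induction on $|V|$, the restrictions of $d$ to these classes represent two maps, and we join their trees under a new root.

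Now let $d$ represent $s$, and let $\phi_B(\bar z)\in\Psi$. If $s(\bar z)$ is constant, then both the formula and its constraints in (D3) hold. Otherwise, $d(z_1,z_i)$ is minimal precisely for those $i$ that the non-constant splits of $s(\bar z)$ separate from $1$. Let $\sigma$ be the non-constant split with $\sigma_1=0$. The constraints in (D3) then say that $a\cdot\sigma=0$ for all $a\in B^\perp$, that is, $\sigma\in B$. Hence $s$ satisfies $\Psi$ if and only if $d$ satisfies (D3).

The kernels of the solutions of $\Psi$ are therefore exactly the sets $h^{-1}(\infty)\cap V^2$ for homomorphisms $h\colon\struct D(\Psi)\to\struct M_2$. Both claims now follow from Lemma~\ref{lem:peeling}.
\end{proof}

Call a subspace of $\FF_2^n$ \emph{simple} if it is defined by equations of the form $\sigma_a=\sigma_b$. For simple spaces, no oracle is needed: we can follow the algorithm of Aho, Sagiv, Szymanski, and Ullman~\cite{ASSU}.

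\begin{lemma}\label{lem:simple}
Suppose that all spaces occurring in $\Psi$ are simple. Set $E_0\coloneqq V^2$. Let $E_{i+1}$ be the equivalence relation on $V$ generated by the pairs $(z_a,z_b)$ such that $\phi_B(\bar z)\in\Psi$, the entries of $\bar z$ lie in one class of $E_i$, and $\sigma_a=\sigma_b$ holds throughout $B$. Then $\Eq(\Psi)$ is the limit $E_\infty$ of this decreasing sequence.
\end{lemma}

\begin{proof}
Let $s$ solve $\Psi$, let $C$ be a class of $E_\infty$, and let $\sigma$ be a split of $s|_C$. The set $C$ is connected by generating pairs that come from formulas with all variables in $C$, and $\sigma$ is constant on each such pair. So all splits of $s|_C$ are constant, and $s$ is constant on $C$.

Conversely, we construct for each class $C$ of $E_i$ a map $s_C\colon C\to\LL$ that has kernel $E_\infty\cap C^2$ and satisfies the formulas with all variables in $C$. If $E_i=E_\infty$, a constant map works. Otherwise, we use downward induction on $i$. Let $C_1,\dots,C_r$ be the classes of $E_{i+1}$ in $C$, and attach the trees of the maps $s_{C_j}$ to the leaves of any binary tree with $r$ leaves. Formulas within a single $C_j$ remain satisfied. For any other formula $\phi_B(\bar z)$ within $C$, each split of $s_C(\bar z)$ is constant on the variables from each $C_j$. It therefore satisfies the equations defining $B$. The case $i=0$ gives a solution of $\Psi$ with kernel $E_\infty$.
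\end{proof}

Let $\Phi$ be a conjunction of affine Horn clauses over $V$. For $E\subseteq V^2$, let $\Phi_E$ be the set of conclusions other than $\bot$ of those clauses whose premises all lie in $E$. Let $E^*$ be the least fixed point of the monotone map $E\mapsto\Eq(\Phi_E)$.

\begin{lemma}\label{lem:horn}
Every solution of $\Phi$ identifies the pairs in $E^*$ and satisfies $\Phi_{E^*}$. The formula $\Phi$ is satisfiable if and only if no clause with conclusion $\bot$ has all its premises in $E^*$. In this case, every solution of $\Phi_{E^*}$ with kernel $E^*$ satisfies $\Phi$.
\end{lemma}

\begin{proof}
The first claim follows by induction on the stages of the fixed point. It shows that the stated condition is necessary. If the condition holds, then a solution of $\Phi_{E^*}$ with kernel $E^*$ satisfies each clause, because it either falsifies a premise or satisfies the conclusion. Such a solution exists by Lemma~\ref{lem:depth}, since $E^*=\Eq(\Phi_{E^*})$.
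\end{proof}

\begin{proposition}\label{prop:upper}
If the relations of a phylogeny structure $\struct A$ are affine Horn, then $\CSP(\struct A)\le_{\FP}\CSP(\QQ;X)$. If they have affine Horn definitions that use only simple spaces, then $\CSP(\struct A)$ is expressible in FP.
\end{proposition}

\begin{proof}
Fix affine Horn definitions of the relations of $\struct A$. They turn an instance $\struct I$ into a conjunction $\Phi$ of clauses. By Lemma~\ref{lem:horn}, it suffices to define $\Eq(\Phi_E)$ from $\struct I$ and $E$.

The structure $\struct D(\Phi_E)$ is obtained from $(\struct I,E)$ by a fixed first-order interpretation. By Lemmas~\ref{lem:depth} and~\ref{lem:peeling}, a pair $u$ belongs to $\Eq(\Phi_E)$ if and only if this structure, with $U=\{u\}$, does not map to $\struct M_2$. Together with Lemma~\ref{lem:two}, this proves the first claim. For the second, Lemma~\ref{lem:simple} describes $\Eq(\Phi_E)$ as the greatest fixed point of a monotone FP-definable operator.
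\end{proof}

\subsection{The even split is the only obstruction}

For a non-empty relation $P\subseteq\LL^n$, let $\Spl(P)\subseteq\FF_2^n$ be the set of all splits of its tuples. The linearity in the next lemma is known from~\cite{BJP}.

\begin{lemma}\label{lem:splits}
If $P$ is non-empty and affine Horn, then $\Spl(P)$ is a subspace. Each of its members is a split of a tuple in $P$ in which two entries are equal only if they are equal in all tuples of $P$.
\end{lemma}

\begin{proof}
Let $\Phi$ be an affine Horn definition of $P$. Let $W$ be the space of all $\sigma$ such that $\sigma(\bar z)\in B$ for every $\phi_B(\bar z)\in\Phi_{E^*}$. Lemma~\ref{lem:horn} gives $\Spl(P)\subseteq W$, and together with Lemma~\ref{lem:depth} it gives a tuple $s\in P$ with kernel $E^*$. This tuple takes care of the constant vectors.

For a non-constant $\sigma\in W$, join the trees of the restrictions of $s$ to $\sigma^{-1}(0)$ and $\sigma^{-1}(1)$ under a new root. The resulting tuple $s'$ has the split $\sigma$. It satisfies the formulas of $\Phi_{E^*}$ whose variables lie on one side because $s$ does, and the others because $\sigma\in W$. Its kernel is contained in $E^*$ by construction, and it contains $\Eq(\Phi_{E^*})=E^*$. So $s'\in P$ by Lemma~\ref{lem:horn}.
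\end{proof}

\begin{proposition}\label{prop:Y}
Let $\struct A$ be a phylogeny structure that pp-defines $|$ and all of whose pp-definable relations are affine Horn. Then $\struct A$ pp-defines $Y$, or its relations have affine Horn definitions that use only simple spaces.
\end{proposition}

\begin{proof}
Suppose first that $\Spl(P)$ is simple for every non-empty pp-definable relation $P$. Consider a clause with conclusion $\phi_B(\bar z)$ in an affine Horn definition of a relation $P_0$ of $\struct A$. The values of $\bar z$ in those tuples of $P_0$ that satisfy the premises form a pp-definable relation $P$. Replace the conclusion by $\bot$ if $P$ is empty, and by $\phi_{\Spl(P)}(\bar z)$ otherwise. The new clause holds in $P_0$. It implies the old one, since $\Spl(P)\subseteq B$ when $P$ is non-empty. Doing this for all clauses gives a definition that uses only simple spaces.

Otherwise, choose a non-empty pp-definable relation $P$ of least arity $n$ such that $W\coloneqq\Spl(P)$ is not simple. The space $W^\perp$ consists of vectors of even weight, and it is spanned by its non-zero vectors of minimal support. Since it is not spanned by vectors of weight two, one of these minimal supports $J$ has at least four elements. By the minimality of $J$, the projection of $W$ to $J$ is the space of even-weight vectors. Projections of simple spaces are simple. Hence no space that projects onto the even-weight vectors on four or more coordinates is simple.

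\smallskip\emph{Step 1: $W=\{\sigma\mid\sum_{i\in J}\sigma_i=0\}$.}
It suffices to show that $W$ contains the $j$-th unit vector for every $j\notin J$. Suppose it does not. Then deleting coordinate $j$ keeps every non-constant member of $W$ non-constant. So the splits of the relation $\exists z_j\,P(\bar z)$ are exactly the members of $W$ with coordinate $j$ deleted. They form a space that is not simple, contradicting the choice of $n$.

\smallskip\emph{Step 2: $n=4$.}
Suppose that $n>4$, and choose distinct indices $i,j,l$ as follows. If $J\neq[n]$, take $i,l\in J$ and $j\notin J$. If $J=[n]$, then $n\ge6$, and we take any three indices. Let $P'$ be the relation defined by
\[
\exists z_j\,\big(P(\bar z)\wedge z_l|z_iz_j\big),
\]
and let $W'\coloneqq\{\sigma\in W\mid\sigma_i=\sigma_j\}$. Every split of a tuple of $P$ satisfying $z_l|z_iz_j$ lies in $W'$, and deleting coordinate $j$ keeps the non-constant members of $W'$ non-constant. So $\Spl(P')$ is contained in the projection of $W'$ to $[n]\setminus\{j\}$.

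Conversely, every $\sigma\in W'$ with $\sigma_l\neq\sigma_i$ is a split of a tuple in $P$, and this tuple satisfies $z_l|z_iz_j$. Such vectors exist, for instance the one supported on $l$ and an element of $J\setminus\{i,j,l\}$. They form the complement of a hyperplane of $W'$, so they span $W'$. By Lemma~\ref{lem:splits}, it follows that $\Spl(P')$ equals the projection of $W'$. This space projects onto the even-weight vectors on $J$ if $J\neq[n]$, and on $[n]\setminus\{i,j\}$ otherwise. So it is not simple, which again contradicts the choice of $n$.

\smallskip\emph{Step 3: defining $Y$.}
Now $W$ consists of all even-weight vectors of length four, so every non-constant tuple of $P$ lies in $Y$. No two coordinates are equal in all tuples of $P$, because $W$ separates any two of them. By Lemma~\ref{lem:splits}, each of the three partitions of $[4]$ into pairs arises from a split of an injective tuple in $P$. The injective tuples with a given such split form one orbit of $\Aut(\LL;|\,)$. Since $\neq$ is pp-definable from $|$, the set $Y_{\neq}$ of injective tuples of $Y$ is therefore pp-definable. We claim that $Y(x_1,\dots,x_4)$ is equivalent to
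\[
\exists y_1,\dots,y_4\ \Big(Y_{\neq}(y_1,\dots,y_4)\wedge\bigwedge\nolimits_{i=1}^4y_{i+1}|x_iy_i\Big),
\]
with indices modulo four.

If the formula holds, take a non-constant split of the tuple $\bar x\bar y$. It has the same value at $x_i$ and $y_i$ for each $i$. So it is non-constant on $\bar y$ and divides $\bar y$ into two pairs. It then does the same to $\bar x$, and $\bar x\in Y$.

Conversely, let $\bar x\in Y$. In the tree of $\bar x$, attach a new leaf $y_i$ at a new inner point of the edge above $x_i$, for each $i$. At most two entries of $\bar x$ share a leaf, so we can attach $y_i$ below $y_{i+1}$ whenever $x_i=x_{i+1}$. These leaves satisfy the formula, and by homogeneity they can be found in $\LL$.
\end{proof}

\begin{lemma}\label{lem:YX}
$(\LL;Y)$ pp-constructs $(\QQ;X)$.
\end{lemma}

\begin{proof}
The formula $Y(x,x,y,z)$ defines $x|yz$, so we may use a constant $e\in\LL$. Let $X'$ be the relation defined by $Y(x,y,z,e)$. We show that $(\LL;X')$ and $(\QQ;X)$ are homomorphically equivalent.

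The condition $x|ye$ says that $x$ branches off from the path to $e$ earlier than $y$ does. It is a strict weak order on a countable set, so there is $f\colon\LL\to\QQ$ such that $f(x)<f(y)$ if and only if $x|ye$. If $xy|ze$, then $f(x)=f(y)<f(z)$. By symmetry, $f$ is a homomorphism from $(\LL;X')$ to $(\QQ;X)$.

Conversely, by homogeneity we can choose elements $a_r\neq e$ for $r\in\QQ$, one at a time, such that $a_r|a_{r'}e$ whenever $r<r'$. Then $a_ra_r|a_{r'}e$ holds for $r<r'$, so $r\mapsto a_r$ is a homomorphism from $(\QQ;X)$ to $(\LL;X')$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:three} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
By Lemma~\ref{lem:lifting}, applied to the expansion of $\struct A$ by $<$ or by $|$, the problem $\CSP(\struct A)$ reduces to a finite-domain CSP. Hence $\CSP(\struct A)\le_{\FP}\CSP(\struct K_3)$. If $\struct A$ pp-constructs $\struct K_3$, we are therefore in the third case. Assume that it does not.

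Let $\struct A$ be temporal, and suppose that $\CSP(\struct A)$ is not expressible in FP. By~\cite[Thms.~1.3 and~1.4]{BR}, the structure $\struct A$ pp-constructs $(\QQ;X)$ and is preserved by $\mathrm{mx}$ or its dual. Up to reversing the order, its relations are then pp-definable in $(\QQ;X)$~\cite[Sect.~4]{BR}. This gives the second case.

Let $\struct A$ be a phylogeny structure, and apply Theorem~\ref{thm:BJP}. In the first two alternatives, $\struct A$ is homomorphically equivalent to a temporal structure, and we are done. In the last one, we may assume that $\struct A$ satisfies the hypotheses of Proposition~\ref{prop:Y}. If its relations have definitions that use only simple spaces, then $\CSP(\struct A)$ is expressible in FP by Proposition~\ref{prop:upper}. Otherwise, $\struct A$ pp-defines $Y$, and Lemma~\ref{lem:YX} and Proposition~\ref{prop:upper} give the second case.

Finally, by Theorem~\ref{thm:hierarchy}, the problem $\CSP(\QQ;X)\equiv_{\FP}\PP_2$ is not expressible in FPC, and $\CSP(\struct Z_2)$ is not FPC-reducible to it. Since $\struct K_3$ pp-constructs $\struct Z_2$, neither is $\CSP(\struct K_3)$. So the chain is strict and the cases are mutually exclusive.
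\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For item~\eqref{it:main1}, we follow the cases of Theorem~\ref{thm:three}. In the first, let $\struct S=\struct T$ be a single vertex with a loop. In the second, take $(\struct S_2,\struct T_2)$ and apply Theorem~\ref{thm:hierarchy}\eqref{it:h3}. In the third, take $(\struct K_3,\struct K_3)$.

If $\struct A$ does not pp-construct $\struct K_3$, then $\CSP(\struct A)\le_{\FP}\PP_2$, so item~\eqref{it:main2} follows from Theorem~\ref{thm:hierarchy}\eqref{it:h2}. By Proposition~\ref{prop:upper} and Lemma~\ref{lem:YX}, we have $\CSP(\LL;Y)\equiv_{\FP}\CSP(\QQ;X)\equiv_{\FP}\PP_2$. A finite-domain CSP that is FPC-equivalent to these problems would be both solvable in Datalog and inexpressible in FPC, which is impossible.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

\subsection{Exact sandwiches in general}

For temporal and phylogeny structures, a single finite-domain PCSP captures the whole CSP up to FP-reductions. The reason is that, in the middle degree, a solution can be built one layer at a time, and the construction tolerates arbitrary oracle answers outside the promise. We do not know how far this phenomenon extends.

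\begin{openquestion}
Is the CSP of every reduct of a finitely bounded homogeneous structure FPC-equivalent to a finite-domain PCSP?
\end{openquestion}

A positive answer would make the P versus NP-complete dichotomy for these CSPs, with respect to polynomial-time Turing reductions, a consequence of the corresponding dichotomy for finite-domain PCSPs. By Theorem~\ref{thm:main}, the same question for finite-domain CSPs has a negative answer.

\subsection{Degrees below linear equations}

Theorem~\ref{thm:hierarchy} provides infinitely many degrees of finite-domain PCSPs strictly between FPC and $\CSP(\struct Z_2)$. We have exhibited a CSP in only one of them.

\begin{openquestion}
Let $\struct A$ be a reduct of a finitely bounded homogeneous structure with $\CSP(\struct A)\le_{\FPC}\CSP(\struct Z_2)$. If $\CSP(\struct A)$ is not expressible in FPC, must it be FPC-equivalent to $\CSP(\QQ;X)$ or to $\CSP(\struct Z_2)$?
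\end{openquestion}

\end{document}
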